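# Event-Triggered Synergistic Attitude Control with Uniform Dwell-Time Transmission: Fixed-Time Detumbling and Zero Timing Margin for Triaxial Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen and delimit the guarantees of Zhu, Casau and Silvestre for their synergistic attitude controller, on a rigid body with three distinct principal moments and unconstrained torque. Keeping their feedback and zero-order hold, we construct a model-based event-triggering condition that globally asymptotically stabilizes the exact target, with one dwell-time for all initial states. It brings every initial spin into a fixed bounded set within twenty transmissions and a fixed time. Exact timing is necessary: every rule with a uniform dwell-time fails when its transmissions are suitably postponed, by an arbitrarily small total amount. For wide hysteresis, and for continuous PD laws with a scalar rate gain, even exact periodic sampling has unbounded solutions at every sampling rate.

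## I. Introduction

### A. Background and Motivations

Zhu, Casau and Silvestre [1] combine event-triggered control (cf. [2]) with synergistic control, and apply the result to a hysteretic quaternion PD law (cf. [3]). Their guarantee leaves two gaps. First, the dwell-time depends on the solution [1, Remark 1], whereas a device has a single maximal transmission rate. Second, the stabilized set is a Lyapunov sublevel set large enough to contain a rest state at every attitude. We ask whether both gaps can be closed without changing the feedback.

Dwell-times that are uniform on bounded sets are standard (cf. [2], [4]). Global uniformity is usually obtained by enforcing a waiting time below a maximum allowable transmission interval (cf. [5], [6]). We show that no global interval of this kind exists here. Karafyllis and Kravaris [7] obtain a global sampling rate under reachability hypotheses, by redesigning the feedback. The redesigned attitude controller in [8] has a state-dependent admissible period [8, Remark 4.2]. On the negative side, [9, Theorem 1.7] gives an infinite-dimensional linear system for which no rule combines a uniform dwell-time with bounded solutions. To our knowledge, neither a positive nor a negative answer was known for the rigid body under PD feedback.

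### B. Challenges and Approaches

The first challenge is that a held torque is fixed in the body, while the angular velocity of a fast body changes direction many times within any fixed dwell-time. In particular, a tennis racket flip (cf. [10]) turns a braking torque into an accelerating one. We choose the transmission time so that the body lands on its unstable intermediate axis and stays there. At one end of the axis, a single held torque removes the spin. At the other end, it amplifies the spin. The tools are Melnikov-type estimates [11] and shooting arguments in the manner of Ważewski [12].

The second challenge is that the logic variable makes the torque discontinuous in the transmission time, which obstructs shooting. For the positive result, we find a landing time in a window free of switches. For the negative results, we place the inertial angular momentum so that switches do not interfere.

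### C. Contributions

For triaxial bodies with unconstrained torque:

1. We construct a controller in the class of [1] with exact global asymptotic stability, a uniform dwell-time, and an eventual decay bound independent of the initial state (Theorem 1). It is defined through reachable sets of the exact model, not in closed form.
2. We prove that no implementation of this feedback with a uniform dwell-time has a positive global timing margin (Theorem 2).
3. We prove that every prescribed schedule with a dwell-time fails even under exact timing, if the hysteresis is wide (Theorem 3) or the attitude term is continuous (Corollary 2).

### Notations

Let $\mathbf j=(0,1,0)$, and let $\Theta$ be the rotation matrix of the quaternion $\mathfrak q$. The symbols $O$, $o$ and $\asymp$ (same order) refer to a speed $R\to\infty$, and we always write $\lambda=R^{-2/3}$. Constants $C$ may change between uses.

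## II. Preliminaries

Solutions and stability of hybrid systems are understood as in [13].

### A. Plant

The attitude $\mathfrak q=(n,e)\in\mathbb S^3$ and the angular velocity $\omega\in\mathbb R^3$ obey

$$\dot n=-\tfrac12e^\top\omega,\qquad \dot e=\tfrac12(n\omega+e\times\omega),\qquad J\dot\omega=J\omega\times\omega+\hat u, \tag{1}$$

where $\hat u\in\mathbb R^3$ is the held torque. The following is assumed everywhere except in Remark 2.

**Assumption 1.** $J=\operatorname{diag}(J_1,J_2,J_3)$ with $0<J_1<J_2<J_3$.

Any inertia matrix with distinct eigenvalues takes this form after a common rotation of the body and inertial frames.

### B. Synergistic Controller

Fix $k_1,k_2>0$ and $\delta\in(0,4k_1)$, and put $\delta_0=\delta/(4k_1)$. With $h\in\{-1,1\}$ and $\chi=(\mathfrak q,\omega,h)\in\mathcal X:=\mathbb S^3\times\mathbb R^3\times\{-1,1\}$, the feedback and Lyapunov function of [1, Section V] are

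$$\kappa(\chi)=-k_1he-k_2\omega,\qquad V_0(\chi)=2k_1(1-hn)+\tfrac12\omega^\top J\omega. \tag{2}$$

Flow is allowed when $hn\ge-\delta_0$, and the *switch* $h^+=-h$ is allowed when $hn\le-\delta_0$. Thus switches at positive times occur only at $|n|=\delta_0$, and $n$ travels at least $2\delta_0$ between switches. The target is $\mathcal A_0=V_0^{-1}(0)$. The set stabilized in [1] is $\{V_0\le c'\}$ for some $c'>2k_1$.

### C. Event-Triggered Controllers

As in [1, E1–E2], an event-triggered controller has a state $\ell$ in a closed set $\mathcal L$ and continuous functions $\gamma,f_\ell,g_\ell$ of $(\chi,\hat u,\ell)$. Flow, with $\hat u$ constant and $\dot\ell=f_\ell$, requires $\gamma\le0$. A *transmission* $(\hat u^+,\ell^+)=(\kappa(\chi),g_\ell)$ is allowed when $\gamma\ge0$.

**Definition 1 (Uniform Dwell-Time Transmission).** The closed loop has uniform dwell-time transmission if there is $\tau>0$ such that any two transmissions of any solution are at least $\tau$ apart.

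**Definition 2 (Hold).** A hold from $\chi$ is a maximal solution of (1) and the switching logic that starts at $\chi$, with $\hat u$ frozen at $\kappa(\chi)$.

All holds from $\chi$ have the same plant trajectory, but their switches may differ.

### D. Normal Coordinates

Put $\alpha_1=(J_3-J_2)/J_1$, $\alpha_2=(J_3-J_1)/J_2$, $\alpha_3=(J_2-J_1)/J_3$, and

$$r=\sqrt{\alpha_2\alpha_3}\,\omega_1,\quad z=\sqrt{\alpha_1\alpha_3}\,\omega_2,\quad p=-\sqrt{\alpha_1\alpha_2}\,\omega_3,\quad x=\tfrac{r+p}2,\quad y=\tfrac{r-p}2.$$

Between transmissions, $w=(x,y,z)$ satisfies

$$\dot x=zx+v_x,\qquad \dot y=-zy+v_y,\qquad \dot z=y^2-x^2+v_z \tag{3}$$

with constant $v$. A transmission sets

$$v=-(ax+by,\ bx+ay,\ cz)+d, \tag{4}$$

where $a+b=k_2/J_1$, $c=k_2/J_2$ and $a-b=k_2/J_3$, so that $0<b<a$. The attitude term $d$ is bounded, and $(d_x,d_y)=h\Lambda(e_1,e_3)$ for an invertible matrix $\Lambda$.

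Write $v_\perp=(v_x,v_y)$ and $Q=xy$. Then

$$\dot Q=yv_x+xv_y,\qquad \left|\tfrac{d}{dt}|w|\right|\le|v|. \tag{5}$$

During a hold, $x$ changes sign at most once, towards the sign of $v_x$, and likewise for $y$.

The *swap* $(x,y,z)\mapsto(y,x,-z)$ and the map $(x,y)\mapsto(-x,-y)$ preserve the form of (3)–(4). Reflecting only one of $x,y$ does so with $b$ replaced by $-b$.

Suppose that $R=|w(t)|\to\infty$ and $v=O(R)$. Along a subsequence, $(\mathfrak q,w/R)(t+s/R)$ converges, locally uniformly in $s$, to a torque-free motion. We call it the *free limit*. Torque-free motions conserve $Q$ and $|w|$ and are of three kinds.

- **F1)** If $Q\ne0$, the motion meets both $\{z=0\}$ and $\{|x|=|y|\}$. Indeed, for $x,y>0$, the number $z+ip$ rotates at rate $r\ge2\sqrt Q$.
- **F2)** If $Q=0$ and $(x,y)\neq0$, it traverses a half great circle between the two poles on the $z$-axis.
- **F3)** If $x=y=0$, then $n+ie_2$ and $e_1+ie_3$ both rotate at rate $\omega_2/2$.

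We also use the inertial momentum direction $\nu=\Theta J\omega/|J\omega|$ and the identities

$$(\Theta\mathbf j)_2=1-2(e_1^2+e_3^2),\qquad (\Theta\mathbf j)_3+i(\Theta\mathbf j)_1=2(n+ie_2)(e_1-ie_3). \tag{6}$$

## III. Guaranteeing Uniform Dwell-Time Transmission

We first note that the condition in [1] cannot be tuned to satisfy Definition 1.

**Example 1 (Lyapunov-Based).** Suppose that $V_0$ cannot increase along flows when $|\omega|$ is large, as in [1]. Start from $w=R(1,0,1)$ and $\hat u=\omega$. Since $\dot V_0>0$, a transmission occurs at time zero. In the ensuing hold, $\dot V_0=-k_2\omega(t)^\top\omega(0)+O(R)$. By F2, this becomes positive within time $O(1/R)$, which forces another transmission.

We therefore let $V_0$ increase and use a chain of reachable sets instead. The idea of such a chain appears in [7], where the input values are free. Here only the times are free.

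Given $0<\tau_0<T$, let $\operatorname{Pre}(W)$ be the set of states from which every hold meets $W$ at some time in $(\tau_0,T)$. Given $\varrho>0$, define

$$W_0=\{\chi:|w|<\varrho\},\qquad W_{k+1}=W_0\cup\operatorname{Pre}(W_k).$$

**Proposition 1.** There exist $\tau_0,T,\varrho$ such that $W_{10}=\mathcal X$.

*Proof.* See Appendix A. ∎

On a bounded set, periodic sampling suffices. The proof uses the usual cross term (cf. [14]).

**Lemma 1.** Let $W_0\subset\mathcal X$ be bounded. There exist a continuous $U$ with $V_0/2\le U\le2V_0$, a set $\mathcal K=\{U\le c_1\}\supset W_0$, and $c_2,C>0$ with the following property. For all small $\tau>0$, every hold from $\chi\in\mathcal K$ satisfies $U\le CU(\chi)$ on $[0,\tau]$ and $U\le(1-c_2\tau)U(\chi)$ at time $\tau$.

*Proof.* Take $U=V_0+\eta he^\top J\omega$ and $c_1=1+2\sup_{W_0}V_0$. Since $2(1-hn)\ge|e|^2$, the comparison with $V_0$ holds for small $\eta>0$. Up to time $1$, holds from $\{V_0\le2c_1\}$ remain in a compact set independent of $\eta$.

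For small $\eta$, each switch in that set lowers $U$ by at least $\delta/2$, while flow raises $U$ by at most $C\tau$. As $V_0\ge2k_1$ at a switch, both claims follow if a switch occurs in $[0,\tau]$.

Otherwise $hn\ge-\delta_0$, so $U$ is comparable to $|e|^2+|\omega|^2$. At time zero, for small $\eta$ and $c_2$,

$$\dot U\le-k_2|\omega|^2+\eta\left(C|\omega|^2-k_1|e|^2+k_2|e||\omega|\right)\le-2c_2U.$$

The function $U$ vanishes to second order on $\mathcal A_0$, and the vector field vanishes there when $\hat u=0$. Gronwall's inequality therefore gives $U+|\ddot U|\le CU(\chi)$ on $[0,\tau]$. Taylor's formula completes the proof. ∎

**Theorem 1.** Under Assumption 1, there exist an event-triggered controller for (1)–(2), with $\mathcal L$ compact, and constants $\tau,T,C,\alpha>0$ such that:

1. every maximal solution is defined for all $t\ge0$, and its inter-transmission times lie in $[\tau,T]$;
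2. the set $\mathcal A_0\times\{0\}\times\mathcal L$ is globally asymptotically stable;
3. from every initial state, the twentieth transmission occurs by time $20T$ with $\chi$ in a fixed compact set, and $V_0\le Ce^{-\alpha t}$ for all $t\ge20T$.

*Proof.* Take the sets $W_k$ from Proposition 1, and then $U,\mathcal K$ and $\tau\le\tau_0$ from Lemma 1. Define

$$m_k(\chi)=\min\{1,\operatorname{dist}(\chi,\mathcal X\setminus W_k)\},\qquad \mu_k(\chi)=\inf_{\text{holds from }\chi}\ \sup_{\tau_0<t<T}m_k.$$

Consider holds from $\chi_i\to\chi$. Their plant trajectories converge uniformly on $[0,T]$, and their numbers of switches there are bounded. Along a subsequence the switching times converge. The limit is a hold from $\chi$, because the flow and switch conditions are closed. Hence $\mu_k$ is lower semicontinuous and the infimum is attained. By induction, each $W_k$ is open and $\operatorname{Pre}(W_k)=\{\mu_k>0\}$. The function

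$$\vartheta_k(\chi)=\tfrac12\inf_{\chi'}\left(\mu_k(\chi')+|\chi-\chi'|\right)$$

is therefore continuous, with $0<\vartheta_k<\mu_k$ on $\operatorname{Pre}(W_k)$.

Let $\ell=(\varsigma,k,\vartheta)\in\mathcal L=[0,T]\times\{0,\dots,9\}\times[0,1]$ consist of a timer, a counter and a threshold. With $k^-=k-1\bmod10$, set

$$f_\ell=(1,0,0),\qquad g_\ell=(0,k^-,\vartheta_{k^-}(\chi)),$$

$$\gamma=\max\Big\{\varsigma-T,\ \min\big\{\varsigma-\tau,\ \max\{m_k(\chi)-\vartheta,\ c_1-U(\chi)\}\big\}\Big\}.$$

These functions are continuous, and a transmission requires $\varsigma\in[\tau,T]$. Flow is possible wherever no jump is allowed, (5) excludes finite escape, and switches cannot accumulate. This proves item 1.

Suppose that a transmission samples a state in $\mathcal K$. By Lemma 1, $U<c_1$ when $\varsigma=\tau$, so flow cannot continue. Thus all later transmissions are $\tau$-periodic, and $U$ decays exponentially.

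Suppose next that a transmission samples $\chi\in\operatorname{Pre}(W_k)$ and sets the counter to $k$. If the timer reached $T$, the hold would contain a point with $\varsigma\in(\tau_0,T)$ and $m_k>\vartheta$, hence with $\gamma>0$. This is impossible, since switches are isolated and so that point lies on a flow interval of positive length. The next transmission therefore has $\varsigma<T$. As $\vartheta>0$, it samples a state in $W_k\cup\mathcal K$.

One of the first ten transmissions sets the counter to $9$, and it samples a state in $W_{10}=\mathcal X$. At most ten more lead to $\mathcal K$. This proves item 3 and global attractivity.

Finally, if $V_0$ and $\hat u$ are initially small, they remain small until the first transmission, which occurs by time $\tau$. Lemma 1 then gives stability. ∎

**Remark 1.** Under continuous transmission, (4)–(5) give $\frac d{dt}|w|\ge-(a+b)|w|-\sup|d|$. Detumbling from speed $R$ then takes time at least of order $\log R$. For large spins, the controller of Theorem 1 is thus faster than the feedback it emulates.

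## IV. Losing Global Stability

The negative results rest on two lemmas. Their estimates are uniform over the data allowed by the hypotheses.

**Lemma 2 (Flip).** Let $w$ solve (3) with $R=|w(0)|\to\infty$, and let $1<M\le R^{1/10}$. Suppose that

$$z(0)>0,\quad 1/M\le|x(0)|\le M,\quad |Q(0)|\le M,\quad |v_\perp|\le M,\quad v_z=O(R).$$

Put $\sigma=\operatorname{sgn}x(0)$. There are times $0<t^-<t^+<\lambda$, continuous in the data, such that $\sigma x>0$ and $|Q|\le5M$ on $[0,t^+]$. On $[t^-,t^+]$, we have $z<0$, the value $|x|$ decreases from $M$ to $1/M$ with nonzero derivative, and

$$Q=F+o(1),\qquad F:=Q(0)+\pi\sigma v_y. \tag{7}$$

**Lemma 3 (Capture).** Consider a continuous family of holds, indexed by a compact interval, with initial speeds $R\to\infty$ and $v_z=-cR(1+O(\lambda))$. Suppose that Lemma 2 applies, with common $M$ and $\sigma$, from a continuously varying time in $[0,\lambda]$. Suppose also that $|F|\le1/2$, and that the values of $F$ at the two ends have opposite signs and are bounded away from zero.

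Let $t_f$ be the first time with $z<0$ and $|x|=1$, and let $t_e\le\infty$ be the first later time with $|y|=1$. Then:

1. Some member has $t_e=\infty$. For either sign, there is a half-open subinterval on which $y(t_e)$ has that sign and $t_e$ runs continuously from $o(1)$ to $\infty$.
2. On $[t_f,t_e]$, $z$ decreases, $z=-R(1+ct)(1+O(\lambda))$, and $|x|\le1$. Moreover, $x=o(1)$ on $[t_f+\lambda,t_e]$.
3. On $[0,t_e]$, $\nu=\nu(0)+O(\lambda)$.

*Proof of Lemmas 2 and 3.* See Appendix B. ∎

### A. Late Transmissions

A *rule with dwell-time $\tau$* is any causal mechanism that requests transmissions, never sooner than $\tau$ after the preceding one. It may have arbitrary memory and full knowledge of the model. A request is executed with *lateness* $\Delta\ge0$ if the transmission takes place $\Delta$ later. The transmitted value is still the exact current value of $\kappa$. Put $g=1+c\tau/2$.

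**Theorem 2.** Under Assumption 1, there exist $\mathfrak q^*$ and $C>0$ such that the following holds for each $\tau>0$ and all sufficiently large $\Omega$. Start (1)–(2) from $\mathfrak q=\mathfrak q^*$, $\omega=\Omega\mathbf j$, $\hat u=0$, and take any rule with dwell-time $\tau$. Either no request is ever made and the body spins forever, or requests $k=0,1,\dots$ can be executed with lateness at most $C\Omega^{-1}g^{-k}$ so that $|\omega(t)|\to\infty$.

*Proof.* Choose a unit vector $\nu^*$ with $\nu_2^*=0$, and put $\psi=\nu_3^*+i\nu_1^*$. By (6), an attitude with $\Theta\mathbf j=\pm\nu^*$ has

$$|e_1+ie_3|=1/\sqrt2,\qquad n=\pm\operatorname{Re}\big(\psi(e_1+ie_3)\big).$$

A component of $\Lambda(e_1,e_3)$ vanishes at four points of this circle. Choose $\psi$ so that $|n|\ne\delta_0$ at all four. For small $f_0\in(0,1/20)$, each point lies on a closed arc on which the vanishing component runs from $-f_0$ to $f_0$, the other exceeds $5f_0$ in modulus, and $|n|\ne\delta_0$. Choose $\mathfrak q^*$ with $\Theta\mathbf j=\nu^*$.

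We maintain the following property, with $o(1)$ uniform in $k$ as $\Omega\to\infty$. From request $k$ until its execution, after a swap if necessary,

$$z>0,\quad |w|\ge g^k|w(0)|,\quad |x|\le2f_0/z,\quad y=o(1),\quad \nu=\nu^*+o(1). \tag{8}$$

It holds for $k=0$.

Let $R$ be the speed at request $k$. By F3, the attitude follows one of the chosen arcs, up to $o(1)$, within time $O(1/R)$. This gives a window of execution times on which $h$ is constant. By (4), the new torque is continuous on this window, with $|v_x|\ge4f_0$ and $|v_y|\le2f_0$. At the two ends, $v_y$ has opposite signs and modulus at least $f_0/2$.

Consider the resulting holds, and let $\sigma=\operatorname{sgn}v_x$. By (8), $\sigma\dot x\ge f_0$ while $\sigma x\le0$, and $\sigma\dot x\ge R\sigma x/2+f_0$ afterwards. So $\sigma x$ reaches $1$ transversally within time $O(\log R/R)$, while $y$ remains $o(1)$. Lemma 3 applies with a constant $M$ and $F=\pi\sigma v_y+o(1)$.

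Execute the request at a time for which $t_e=\infty$. In that hold $y$ stays bounded, so for $t\ge t_f$,

$$|y(t)|=|v_y|\int_t^\infty e^{-\int_t^s|z|}\,ds\le\frac{2f_0}{|z(t)|}.$$

At every time $t\ge\tau$ of the hold, Lemma 3 gives $x=o(1)$ and a speed at least $g$ times its initial value. The changes in $\nu$ sum to $O\big(\sum_k(\Omega g^k)^{-2/3}\big)=o(1)$. After a swap, this is (8) for $k+1$.

The speed never falls below $(1-o(1))$ times its value at the latest transmission. If the requests stop, it grows linearly in the last hold. In either case $|\omega|\to\infty$. ∎

The total lateness is $O(1/\Omega)$. In particular, the controller of Theorem 1 has no global timing margin, and no other trigger with a uniform dwell-time has one.

### B. Prescribed Schedules

Exact timing alone is not enough: for wide hysteresis, the transmission times must also depend on the state.

**Theorem 3.** Suppose that Assumption 1 holds and $4k_1\cos(\pi/8)<\delta<4k_1$. Let transmissions occur exactly at prescribed times $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\ge\tau>0$. Then (1)–(2) has a solution with $|\omega(t_k)|\ge g^k$ for all $k$.

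*Proof.* We first freeze $h$, so that solutions depend continuously on the initial state. At the end we check that no switch is due.

Fix a large $k_0$ and put $Q_0=k_0^2$. Let $Q_{k+1}=(a/b)Q_k$ if $Q_k\le(k+k_0)^2$, and $Q_{k+1}=(b/a)Q_k$ otherwise. Then $Q_k$ is comparable to $(k+k_0)^2$, so $\sum_k1/Q_k\le C/k_0$. Next fix a much larger $R_0$, and put $M_k=(R_0g^k)^{1/10}$. The ratio $M_k/Q_k$ is then large for every $k$.

We construct nested compact intervals $I_k$ of initial states with the following properties at time $t_k$. Here $\sigma=\operatorname{sgn}x$, and $F=Q+\pi\sigma v_y$ is computed with the new torque.

- **H1)** $z>0$, $Q>0$, $|w|\ge R_0g^k$, and $|\log(Q/Q_k)|\le C\sum_{j<k}1/Q_j\le1$.
- **H2)** At both ends of $I_k$ we have $F<-1$, and $|x|-|y|$ has opposite signs at the two ends.

By (4),

$$F=Q-\pi(b|x|+a|y|)+O(1). \tag{9}$$

For $I_0$, take a fixed attitude, $z=R_0$, $xy=Q_0$ and $y\in[1/M_0,M_0]$.

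Given $I_k$, note that $F>1$ wherever $|x|=|y|$. Hence there is a subinterval on which $|F|\le1/2$, with end values $\pm1/2$. We may choose it with $|x|>|y|$ throughout or with $|x|<|y|$ throughout. By (9), the smaller of $|x|,|y|$ is $O(1)$ there. In the two cases, respectively,

$$-\pi\sigma v_x=(a/b)Q+O(1)\qquad\text{or}\qquad-\pi\sigma v_x=(b/a)Q+O(1). \tag{10}$$

Choose the case that matches $Q_{k+1}/Q_k$. The hypotheses of Lemma 3 hold with $M=M_k$.

Select the exit side $y(t_e)=-\sigma$, and restrict to parameters for which $t_e$ ranges over $[\tau/2,\infty)$. At the exit, $Q=o(1)$. By the swapped Lemma 2, the body flips back. On a time interval $[t^-,t^+]\subset[t_e,t_e+\lambda]$, we have $z>0$, the value $|y|$ decreases from $M_k$ to $1/M_k$, and $Q=-\pi\sigma v_x+o(1)$.

The times $t^\pm$ are continuous in the parameter. So there is a subinterval $I_{k+1}$ on which $t_{k+1}-t_k\in[t^-,t^+]$, with equality to $t^-$ at one end and to $t^+$ at the other. Lemma 3 and (10) give H1, and (9) gives H2. Any point of $\bigcap_kI_k$ yields the asserted growth.

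It remains to choose the initial attitude. Along the solution, uniformly in time as $R_0\to\infty$, we have $Q=o(|w|^2)$. Also $\nu=\nu(0)+o(1)$, since step $k$ changes $\nu$ by $O((R_0g^k)^{-2/3})$. Thus $\Theta^\top\nu=J\omega/|J\omega|$ stays within $o(1)$ of the two great circles corresponding to $x=0$ and $y=0$.

Let $\nu^*$ be the center of a widest lune between these circles. Its angular distance from both is at least $\pi/4$. Start with $\Theta\mathbf j=\nu^*$. Then $\Theta$ always moves $\Theta^\top\nu$ through an angle of at least $\pi/4-o(1)$. Consequently $|n|\le\cos(\pi/8)+o(1)<\delta_0$, and no switch occurs. ∎

## V. Application

We record the consequences for time-triggered attitude control.

**Corollary 1.** Under Assumption 1, for every $\delta\in(0,4k_1)$ and all $0<\tau_1<\tau_2$, system (1)–(2) has an unbounded solution whose inter-transmission times lie in $[\tau_1,\tau_2]$. Hence no global maximum allowable transmission interval exists.

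*Proof.* Apply Theorem 2 to the rule that makes a request at time zero and $\tau_1$ after each transmission. ∎

**Corollary 2.** Under Assumption 1, let $\kappa=\kappa_0(\mathfrak q)-k_2\omega$ with $\kappa_0$ continuous and $k_2>0$. For every sampling period, the exactly periodic zero-order-hold implementation has an exponentially growing solution. This includes pure rate damping.

*Proof.* The construction with frozen $h$ in Theorem 3 uses only that $d$ is bounded and continuous. ∎

**Remark 2.** Triaxiality is necessary for these negative results. Suppose that $J_1=J_2$, with $J_3>0$ arbitrary, and sample (2) with a small period $\tau$. The equation for $\omega_3$ has no gyroscopic term, and eventually $|\omega_3|\le2k_1/k_2$. The variable $\zeta=\omega_1+i\omega_2$ then rotates at a bounded rate apart from the torque, so over one period

$$|\zeta^+|\le(1-k_2\tau/J_1+C\tau^2)|\zeta|+k_1\tau/J_1.$$

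All solutions therefore enter a bounded set independent of $\tau$. Lemma 1 gives global asymptotic stability.

## VI. Conclusion

For a triaxial body, the attitude result of [1] can be improved to exact stabilization with a uniform dwell-time and fixed-time detumbling, by changing only the event-triggered controller. No such improvement tolerates arbitrarily small timing errors globally. We have not settled exact periodic sampling for $\delta\le4k_1\cos(\pi/8)$, where our divergent solutions use vanishing lateness. A closed-form trigger with the properties in Theorem 1 also remains to be found.

## Appendix

### A. Proof of Proposition 1

Put

$$T_0=\frac1{20(a+b)},\quad c_0=\frac{a-b}4,\quad \varepsilon=\Big(\frac{c_0T_0}{40}\Big)^2,\quad \tau_0=\frac{\varepsilon T_0}5,\quad T=\frac4{a-b}.$$

Let $\beta=|Q|/|w|^2$. Call a state *oblique* if $|x|+|y|\ge|w|/2$. On a given time interval, let $L=\int(|x|+|y|)\,dt$, and let $\Delta$ denote increments.

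**Estimates for a hold.** For large initial speed $R$, we have $|v|\le2(a+b)R$. By (5), on $[0,T_0]$,

$$0.9R\le|w|\le1.1R,\qquad|\dot\beta|\le5(a+b). \tag{11}$$

In particular, $\beta$ changes by at most $\varepsilon/10$ in time $2\tau_0$.

Consider a subinterval of $[0,T_0]$ of length $2\lambda$. If it contains an oblique state, then its $L$ is bounded away from zero, since $\dot w=O(R^2)$. Otherwise $|z|>R/2$ throughout. Solving the stable equation in (3) forward and the unstable one backward then gives, at the midpoint,

$$|x|+|y|=O\big((1+|v_\perp|)/R\big). \tag{12}$$

On a subinterval of $[0,T_0]$ where $\beta\le1/4$, the quantities $z^2+p^2=|w|^2-2Q$ and $z^2+r^2=|w|^2+2Q$ are of order $R^2$. Take continuous branches $A=\arg(z+ip)$ and $B=\arg(z+ir)$. With $v_r=v_x+v_y$ and $v_p=v_x-v_y$,

$$\dot A=r+\frac{zv_p-pv_z}{z^2+p^2},\qquad \dot B=p+\frac{zv_r-rv_z}{z^2+r^2},\qquad 2\dot Q=v_rr-v_pp.$$

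Both fractions are $O(1)$. In $v_r\dot A-v_p\dot B$, the two terms containing $zv_rv_p$ combine to $O(|Q|/R)$, and those containing $v_z$ are $O(|x|+|y|)$. Hence

$$2\Delta Q=v_r\Delta A-v_p\Delta B+O(L). \tag{13}$$

If moreover $x,y\ge0$, then $B$ stays in an interval of length $\pi$, so $\int p\,dt=O(1)$. Therefore

$$2\Delta Q=v_rL+O(|v_\perp|),\qquad \Delta A=L+O(1). \tag{14}$$

The other quadrants follow by reflection.

**Ranks.** The sets $W_k(\varrho)$ increase with $k$ and $\varrho$. Say that a sequence of states has *rank at most $k$* if some subsequence lies in $W_k(\varrho)$ for a fixed $\varrho$. It suffices to show that every sequence has rank at most $10$, since otherwise we could choose $\chi_i\notin W_{10}(i)$.

We use the following rule. Suppose that, for every choice of holds from $\chi_i$, a subsequence of the holds passes at times in $(\tau_0,T)$ through a sequence of rank at most $k$. Then $(\chi_i)$ has rank at most $k+1$. Indeed, otherwise there are $\varrho_i\to\infty$ with $\chi_i\notin W_{k+1}(\varrho_i)$ for large $i$, and we can choose holds that avoid $W_k(\varrho_i)$ during $(\tau_0,T)$.

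A sequence with a bounded subsequence has rank $0$, so assume $R\to\infty$. We omit the index and pass to subsequences freely.

**Step 1: landing.** *Holds that pass through $|x|=|y|=\rho\asymp\sqrt R$ during $[2\tau_0,T_0]$ pass, $O(1/R)$ later, through a sequence of rank at most $1$.*

Rename the speed at the passage $R$. By symmetry, assume $x,y,z>0$, with $b'=\pm b$ in (4). At time $s/R$ after the passage,

$$x=\rho e^s(1+o(1)),\qquad y=\rho e^{-s}(1+o(1)).$$

Boundedly many switches occur in a bounded range of $s$. After extraction, there is thus a fixed switch-free interval $[s_1,s_2]$ with $0<s_1<s_2$ and $e^{2s_2}<a/b$.

Transmitting at $s\in[s_1,s_2]$ gives a continuous family of new holds. Uniformly in $s$, for some $c_3>0$,

$$v_x,v_y\le-c_3\rho,\qquad v_r=-2(a+b')\rho\cosh s\,(1+o(1)),\qquad v_z=-cR(1+o(1)).$$

Let $t_*(s)$ be the first time at which $Q=0$. Until then, $\dot Q\le-c_3\rho(x+y)$, so $\sqrt Q$ decreases at rate at least $c_3\rho$. Hence $t_*$ is finite, and $L=O(\rho)$ on $[0,t_*]$. It is continuous in $s$, because both coordinate planes are crossed transversally.

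We claim that $t_*=o(1)$. Only $O(\rho)$ disjoint intervals of length $2\lambda$ in $[0,\min\{t_*,T_0\}]$ can contain an oblique state. At the midpoint of any other such interval, (12) gives $\sqrt Q=O(\rho/R)$, and $t_*$ follows within $O(1/R)$. Thus $t_*=O(\rho\lambda)=o(1)$.

Choosing $A(0)=o(1)$, we obtain from (14)

$$A(t_*(s))=\frac{\rho\,(1+o(1))}{(a+b')\cosh s}.$$

The difference between the values at $s_1$ and $s_2$ tends to infinity. So on some subinterval, $A(t_*)$ lies in $[2\pi N,2\pi N+\pi/4]$ for an integer $N$, and takes the two extreme values at the ends. On this subinterval, at time $t_*$, we have $y=0$, $z>0$ and $0\le x\le z$. At one end $x=0$, and at the other $x=z$.

Continue each hold until the first time $t_z$ with $z=0$. As long as $y^2\le cR/4$, we have $\dot z\le-cR/2$. Then $z(t')\ge cR(t-t')/2$ for $t_*\le t'\le t\le t_z$, and (3) gives

$$|y(t)|\le|v_y|\int_0^\infty e^{-cRu^2/4}\,du=O(\rho/\sqrt R)=O(1).$$

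So the bound on $y^2$ persists. Hence $t_z$ is continuous in $s$ and at most $2.2/c+o(1)<T$.

At the end with $x(t_*)=0$, we have $x(t_z)<0$ because $v_x<0$. At the other end, F2 gives $x(t_z)>0$. For some $s$, therefore, $w(t_z)=(0,O(1),0)$. By (11), $t_z>T_0>\tau_0$. This proves Step 1.

**Step 2: drift from oblique states.** Consider a hold from an oblique state with $\beta\le3\varepsilon$. Initially,

$$\min\{p^2,r^2\}=(|x|+|y|)^2-4|Q|\ge R^2/9,$$

so $|v_p|,|v_r|\ge c_0R$. Take an interval in $[0,T_0]$ on which $\beta\le1/4$ and $(x,y)$ stays in one closed quadrant. By (14),

$$\big||Q|-G\big|\le C_1R,\qquad \dot G=\tfrac m2(|x|+|y|). \tag{15}$$

Here $C_1$ is a constant, $G=|Q|$ at the left end, and $m=\operatorname{sgn}(x)v_x+\operatorname{sgn}(y)v_y$, with the signs of the quadrant. Thus $|m|\ge c_0R$. Where $G>C_1R$, the function $H=\sqrt{G-C_1R}$ is monotone and satisfies

$$H^2\le|Q|,\qquad|\dot H|\ge c_0R/2. \tag{16}$$

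*(a) Oblique sequences with $\varepsilon/3\le\beta\le3\varepsilon$ have rank at most $2$.* Reflect into the positive quadrant. By (4), $m<0$. Fix a large $K>C_1$. While $G\ge KR$, the quadrant is preserved and $\beta\le1/4$. By (16), $G$ reaches $KR$ by time $2\sqrt{3\varepsilon}/c_0<T_0/2$. By (11), this happens after time $2\tau_0$.

By (14), a further bounded increase of $L$ makes $A$ cross a multiple of $\pi$, where $x=y$. If $K$ is large enough, $Q\asymp R$ during this increase, which therefore takes time $o(1)$. Step 1 applies.

*(b) Sequences with $\beta=\varepsilon$ have rank at most $3$.* At time $2\tau_0$, $\beta\in[0.9\varepsilon,1.1\varepsilon]$. By F1, the hold passes through type (a) within $O(1/R)$.

*(c) Sequences with $\beta\ge3\varepsilon/2$ and $|x|/|y|\to1$ have rank at most $4$.* After reflection, $v_x,v_y\le-(a-b)\sqrt{Q(0)}/2$. By (5), $Q$ reaches zero by time $2/(a-b)$. The first time with $Q=\varepsilon|w|^2$ thus lies in $(\tau_0,T)$, by (11). The sequence there is bounded or of type (b).

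Applying F1, according to whether $\lim\beta\le2\varepsilon$ or not, we conclude:

**(∗)** Holds with $\beta\ge\varepsilon$ at some time in $[2\tau_0,T_0]$ pass, during $(\tau_0,T)$, through a sequence of rank at most $4$.

**Step 3: resonance.** Call a sequence *quiet* if $x,y=O(1)$. We claim that holds from oblique states with $\beta\le3\varepsilon$ either satisfy the hypothesis of (∗) or pass through a quiet sequence during $[2\tau_0,T_0]$.

Suppose that $\beta<\varepsilon$ on $[2\tau_0,T_0]$. Then $\beta\le1/4$ on $[0,T_0]$. Since $x$ and $y$ each change sign at most once, (15) holds on a subinterval of $[2\tau_0,T_0]$ of length $T_0/4$. On its middle third, $|Q|\le2C_1R$. Otherwise (16) would give $|Q|\ge(c_0RT_0/24)^2>\varepsilon|w|^2$ at one end. By (15), $L=O(1)$ on the middle third. Some interval of length $2\lambda$ there contains no oblique state, and (12) proves the claim.

Now suppose that initially, up to the swap and a simultaneous sign change of $x,y$,

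$$w/R\to(\sin\theta,0,\cos\theta),\qquad\theta\in(\pi/4,\pi/3),\qquad Q/R\to Q_\infty\in\mathbb R. \tag{17}$$

Assume the second alternative of the claim, with $\beta\le1/4$ as above. Split the time up to the quiet passage at the sign changes of $x$ and $y$. At the ends of these at most three pieces, $Q=O(R)$, so (15) gives $L=O(1)$ in total. Thus $A$ and $B$ stay bounded. They start at $\theta+o(1)$, and at the quiet passage they tend to multiples of $\pi$. Dividing (13) by $R$ yields

$$\frac{2Q_\infty}{\sin\theta}+2b\theta\in\pi(a+b)\mathbb Z+\pi(a-b)\mathbb Z. \tag{18}$$

Call a sequence satisfying (17) *nonresonant* if (18) fails. Such a sequence falls under (∗), so it has rank at most $5$. For each $Q_\infty$, all but countably many $\theta$ are nonresonant, because the left side of (18) is analytic and nonconstant.

**Step 4: quiet sequences have rank at most $8$.** Assume $z(0)>0$. Here $v_\perp=O(1)$ and $v_z=-cR(1+o(1))$, so $Q$ and $\dot Q$ are $O(R)$ on $[0,T_0]$. There are three cases on $[2\tau_0,3\tau_0]$.

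*Case 1: $(|x|+|y|)/R$ does not tend to zero uniformly.* Some free limit is of kind F2, and $Q/|w|$ has the same limit all along it. The hold passes through a nonresonant sequence.

*Case 2: $|x|+|y|=o(R)$ uniformly, and $z>0$.* By (12), $x,y=O(1/R)$ at time $5\tau_0/2$. Fix $\theta$ nonresonant for $Q_\infty=0$, and continue until $|x|=z\tan\theta$. Before that time, $z>0$. Hence $y=O(1)$ on bounded time intervals, and $\dot z\le-cR/2$. The stopping time is therefore less than $T$. If $z$ is bounded there, so is $w$. Otherwise, since $z$ has been decreasing, (3) gives $y=O(1/z)$ and $Q=O(1)$. The sequence there is nonresonant.

*Case 3: $|x|+|y|=o(R)$ uniformly, and $z<0$.* By (12), $x,y=O(1/R)$ near time $5\tau_0/2$.

Cases 1 and 2 pass through rank at most $5$. We handle Case 3 in three stages.

(i) Suppose that initially $x,y=O(1/R)$ and $d_y$ has a nonzero limit. Then $v_y$ has the same limit, and $y$ acquires the sign of $v_y$ within time $O(1/R)$. It keeps that sign. In Case 3 we would have $\frac d{dt}|y|\ge R|y|/2+|v_y|$ throughout $[2\tau_0,3\tau_0]$, contradicting (11). These sequences have rank at most $6$.

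(ii) Suppose that the sequence is quiet and initially $(e_1,e_3)\to0$. By (6), $\nu(0)\to\mathbf j$. The derivative of $\Theta J\omega$ has norm $|\hat u|=(c+o(1))|J\omega(0)|$, so $\nu$ turns by less than $\pi/4$ up to time $3\tau_0$. In Case 3, $\Theta\mathbf j=-\nu+o(1)$, and (6) gives $e_1^2+e_3^2>1/2$. By F3 and the invertibility of $\Lambda$, the hold passes through a swapped sequence of type (i). These sequences have rank at most $7$.

(iii) For a general quiet sequence in Case 3, consider $(e_1,e_3)$ at time $5\tau_0/2$. If it tends to zero, the sequence there is of type (ii), with the signs of $z$ and $\nu$ reversed. Otherwise F3 leads to type (i). This proves Step 4.

**Step 5: arbitrary sequences.** By Steps 3 and 4, oblique sequences with $\beta\le3\varepsilon$ have rank at most $9$. During $[2\tau_0,3\tau_0]$, arbitrary holds either satisfy the hypothesis of (∗), pass through an oblique state with $\beta<\varepsilon$, or pass through a quiet sequence by (12). Every sequence thus has rank at most $10$. ∎

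### B. Proof of Lemmas 2 and 3

For Lemma 2, assume $\sigma=1$. Consider the maximal initial interval in $[0,\lambda]$ on which $x\ge1/M$ and $|Q|\le5M$. There $|y|\le5M^2$ and $|w|=R(1+O(\lambda))$. Whenever $x\le M$, we have $|z|\sim R$, so $\dot x$ is nonzero and has the sign of $z$. The angle $\theta=\arg(z+ix)\in(0,\pi)$ satisfies

$$\dot\theta=x+\frac{zv_x-xy^2-xv_z}{x^2+z^2}=x\big(1+O(M^2/R)\big)\ge\frac R2\sin\theta.$$

Since $\sin\theta\ge1/(2MR)$, the interval has length $O(\log R/R)$. By (5),

$$Q=Q(0)+v_y(\theta-\theta(0))+O(M^3\log R/R),$$

so $|Q|<5M$. The interval can therefore end only at $x=1/M$ with $z<0$. We have $\theta(0)=O(M/R)$, and $\theta=\pi-O(M/R)$ on the final part where $x\le M$. This gives (7). Transversality gives continuity of $t^\pm$.

For Lemma 3, (7) gives $y(t_f)=\sigma F+o(1)$, so $|y(t_f)|<1$. While $|x|,|y|\le1$, we have $\dot z=v_z+O(1)$, which gives the claims on $z$. Since $R\gg M$, the vector field points strictly inward on $|x|=1$ and strictly outward on $|y|=1$. Also, $|x(t)|\le e^{-R(t-t_f)/2}+O(M/R)$. This proves item 2.

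The parameter sets with exit through $y=1$ and through $y=-1$ are disjoint and relatively open, and $t_e$ is continuous on each. The two ends of the family exit within $O(1/R)$ after $t_f$, through opposite sides. The component containing either end therefore has a boundary point with $t_e=\infty$, and $t_e\to\infty$ as that point is approached. This proves item 1.

Finally, $\dot\nu=\Theta\hat u'/|J\omega|$, where $\hat u'$ is the part of $\hat u$ orthogonal to $J\omega$. So $\nu$ changes by $O(\lambda)$ before $t_f$. Let $u_\perp=O(M)$ be the part of $\hat u$ orthogonal to $\mathbf j$. On $[t_f,t_e]$,

$$\dot\nu=\frac{\Theta u_\perp}{J_2|\omega_2|}+O(R/z^2),\qquad \frac d{dt}\big(\Theta(u_\perp\times\mathbf j)\big)=\omega_2\Theta u_\perp+O(M).$$

By item 2, $\int R/z^2\,dt=O(1/R)$, however long the hold lasts. Integration by parts against the monotone weight $\omega_2^{-2}$ bounds the integral of the first term by $O(M/R^2)$. This proves item 3. ∎
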